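\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PM}{\mathcal{P}_M}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Acc}{Acc}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Size and regularity of robust classifiers]{On the size and regularity of solutions to adversarial training in multiclass classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

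\begin{document}

\begin{abstract}
We determine how large a neural network must be to come within $\delta$ of the optimal adversarial risk over all classifiers, uniformly over data distributions with bounded density on a cube in $\R^d$. For Euclidean attacks and any fixed depth of at least four, the number of weights is $\delta^{-(d-1)/2+o(1)}$ with two classes and $\delta^{-(d+1)/2+o(1)}$ with three or more. For $\ell^\infty$ attacks the exponents are $d-1$ and $d$. For every $\ell^p$ norm, the third class raises the exponent by exactly one and further classes do not change it. The lower bound is an entropy estimate that applies to every family of models. We also prove that the regularity theory of binary adversarial training fails with three classes: the level sets of all optimal classifiers can be forced to follow an arbitrary convex arc, for instance one with a dense set of corners. These results answer two questions of Garc\'ia Trillos, Jacobs and Kim.
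\end{abstract}

\maketitle

\section{Introduction}

A classifier that is accurate on clean data can often be defeated by a small, deliberately chosen change of its input. Adversarial training responds by minimizing the risk that remains after the worst admissible perturbation. Much of its mathematical theory concerns the agnostic learner, who may use any Borel classifier. The optimal agnostic risk can be expressed through optimal transport \cite{MOT}, and it serves as the benchmark against which trained models are measured \cite{Dai}.

A benchmark of this kind is most informative when we know which models can reach it. With two classes the geometry is favorable. Thresholding turns any probabilistic classifier into a deterministic one that is at least as good, and for Euclidean attacks some optimal classifier has a continuously differentiable decision boundary \cite{BGM}. A model therefore has to represent a single regular hypersurface. With three or more classes thresholding fails, and much less is known about optimal classifiers. After studying their existence, Garc\'ia Trillos, Jacobs and Kim \cite[Section 5]{GJK} asked two questions. What must a parametric family satisfy, and how large must a network be, to approximate multiclass robust classifiers to a given accuracy? And can one always select an optimal classifier with regular level sets, as in the binary case?

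This paper addresses both questions. For the first, we find the sharp exponent for every dimension $d\ge2$, every number of classes and every $\ell^p$ attack, assuming only that the data have a bounded density. Three classes cost a factor $1/\delta$ more than two. The reason is that a classifier with accuracy $\delta$ has about $1/\delta$ distinguishable level sets, and with three classes the data can force essentially all of them to carry independent information. As a consequence, a multiclass network of fixed depth needs essentially $n$ weights to reach the accuracy that we show is attainable from $n$ samples, while a binary network needs polynomially fewer. For the second question, we show that the answer is negative, already in the plane.

Both lower bounds come from one mechanism. When three classes compete in the same region, optimality makes each class probability monotone in its own cone of directions. Since the probabilities add up to one, they are forced to vary gradually, and their variation cannot be collected on a few interfaces.

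\subsection{Organization of the paper}
Section \ref{sec:setup} describes the model, states the results and compares them with earlier work. Section \ref{sec:tools} develops the geometric tools: a covering lemma for the upper bound, and a family of finite configurations for the lower bound. The main results are proved in section \ref{sec:proofs}, and section \ref{sec:conclusion} lists some remaining questions. The appendix records the standard facts that we quote.

\section{Set-up and main results}\label{sec:setup}

The feature space is $\R^d$, $d\ge 2$, with the $\ell^p$ norm $\|\cdot\|$, $1\le p\le\infty$. There are $K\ge2$ labels. We write $B_t$ for the closed ball of radius $t$ about the origin, $|A|$ for Lebesgue measure and $\#A$ for cardinality. We fix a budget $0<\varepsilon\le 1/8$ and abbreviate $B:=B_\varepsilon$.

A data distribution is a tuple $\mu=(\mu_1,\dots,\mu_K)$ of positive Borel measures on $Q:=[-1,1]^d$ with total mass one. For a fixed $M\ge1$, let $\PM$ be the set of distributions for which $\sum_i\mu_i$ has a density bounded by $M$. As in \cite{GJK}, the set $\F$ of soft classifiers consists of all Borel maps $f:\R^d\to[0,1]^K$ with $\sum_i f_i\le1$. The adversarial risk and its optimal value are
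\begin{equation}\label{eq:risk}
R_t(f,\mu):=\sum_{i=1}^K\int\sup_{\tilde x\in x+B_t}\{1-f_i(\tilde x)\}\,d\mu_i(x),
\qquad R_t^*(\mu):=\inf_{f\in\F}R_t(f,\mu).
\end{equation}
The integrands are universally measurable, and we integrate against the completed measures. This is the closed-ball model. For $\mu\in\PM$ the open-ball model assigns the same risk to every classifier, by Lemma \ref{lem:shell}.

The quality of a family of models $\G\subseteq\F$ is measured by
\[
\gap(\G):=\sup_{\mu\in\PM}\Big\{\inf_{f\in\G}R_\varepsilon(f,\mu)-R^*_\varepsilon(\mu)\Big\}.
\]
Let $\NN_{W,L}$ be the set of $f\in\F$ computed by a feedforward ReLU network with at most $L$ hidden layers and at most $W$ nonzero weights and biases. These parameters may be arbitrary real numbers. Define
\begin{equation}\label{eq:kappa}
q:=\begin{cases}\min\{p,2\}&\text{if }p<\infty,\\ 1&\text{if }p=\infty,\end{cases}
\qquad \kappa_0:=\frac{d-1}{q},\qquad
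\kappa:=\begin{cases}\kappa_0&\text{if }K=2,\\ \kappa_0+1&\text{if }K\ge3.\end{cases}
\end{equation}

Positive constants $c,C$ depend only on $d,p,K,\varepsilon,M$ and may change from line to line. ``Small'' means smaller than such a constant. The symbol $\omega(\delta)$ denotes a quantity of the form $c$ if $K=2$ or $p\in\{1,\infty\}$, and of the form $\exp(-C\sqrt{\log(1/\delta)})$ otherwise. In every case $\omega(\delta)=\delta^{o(1)}$.

\subsection{Main results}

Our first theorem identifies the size of a robust network.

\begin{theorem}\label{thm:size}
The following hold for all small $\delta>0$.
\begin{enumerate}
\item If $W\ge C\delta^{-\kappa}$, then $\gap(\NN_{W,4})\le\delta$.
\item If $W\ge2$, $L\ge1$ and $\gap(\NN_{W,L})\le\delta$, then
\[
WL\log W\ \ge\ \frac{\omega(\delta)}{\log(1/\delta)}\,\delta^{-\kappa}.
\]
\end{enumerate}
In particular, for any depth $4\le L\le\delta^{-o(1)}$, the least $W$ with $\gap(\NN_{W,L})\le\delta$ is $\delta^{-\kappa+o(1)}$.
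\end{theorem}

The lower bound is a special case of a requirement that every family of models must meet.

\begin{theorem}\label{thm:entropy}
For every small $\delta>0$ there is a set $Z\subset Q$ with $\#Z\le\delta^{-C}$ and the following property. If $\G\subseteq\F$ and $\gap(\G)\le\delta$, then at least
\[
\exp\big(\omega(\delta)\,\delta^{-\kappa}\big)
\]
sup-norm balls of radius $\delta$ are needed to cover $\{f_1|_Z:f\in\G\}\subset\R^Z$.
\end{theorem}

\begin{remark}
A model stored in finite precision thus needs $\delta^{-\kappa+o(1)}$ bits, whatever its depth, activation or architecture. Part (2) of Theorem \ref{thm:size} also holds for networks with a softmax output; see Lemma \ref{lem:pdim}.
\end{remark}

The upper bound follows from a statement that needs no assumption on the data, at the price of a slightly larger budget in the benchmark.

\begin{theorem}\label{thm:upper}
For every distribution $\mu$ on $Q$ and every small $h>0$ there is $\Phi\in\NN_{W,4}$, with $W\le Ch^{-\kappa}$, such that $R_\varepsilon(\Phi,\mu)\le R^*_{\varepsilon+h}(\mu)+2h$.
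\end{theorem}

These results can be restated in terms of the sample size.

\begin{corollary}\label{cor:samples}
Suppose that $\kappa_0\ge1$, which for Euclidean attacks means $d\ge3$. There is a learning rule that maps $n$ independent samples to a network $\hat f\in\NN_{W,4}$, with $W\le Cn^{\kappa/(\kappa_0+1)}$, such that for all large $n$
\begin{equation}\label{eq:rate}
\sup_{\mu\in\PM}\mathbb E\big[R_\varepsilon(\hat f,\mu)-R^*_\varepsilon(\mu)\big]\le Cn^{-1/(\kappa_0+1)}\log^2n .
\end{equation}
For fixed $L$, every rule with values in $\NN_{W,L}$ that satisfies \eqref{eq:rate} has $W\ge n^{\kappa/(\kappa_0+1)-o(1)}$.
\end{corollary}

The rate \eqref{eq:rate} is the same for every $K$. For Euclidean attacks, reaching it takes about $n^{(d-1)/(d+1)}$ weights with two classes, and $n^{1-o(1)}$ weights with three.

Our last theorem concerns exact minimizers.

\begin{theorem}\label{thm:corners}
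Let $d=p=2$ and $K=3$. Let $\varphi:\R\to\R$ be convex and $1$-Lipschitz, with $\varphi(0)=0$. There are $\mu\in\PM$ and an open neighborhood $T$ of the origin such that $R_\varepsilon(\cdot,\mu)$ has a minimizer in $\F$, and every minimizer satisfies
\[
f_1(x)=\lambda_0+\lambda\,\big(x_2+\varphi(x_1)\big)\quad\text{for a.e. }x\in T,
\]
for some numbers $\lambda_0$ and $\lambda\neq0$.
\end{theorem}

\begin{remark}
Take $\varphi(s)=\sum_{k\ge1}2^{-k}(|s-s_k|-|s_k|)$ with $(s_k)$ dense in $\R$. Then every minimizer has an interval of levels $t$ for which the boundary of $\{f_1>t\}$ in $T$ has a dense set of corners. Changing $f$ on a null set cannot make any piece of this boundary $C^1$.

A one-sided curvature bound is always available. If $\mu\in\PM$ and $f$ is a minimizer, then so is $\tilde f_i(y):=\sup_{\|x-y\|<\varepsilon}\inf_{x+B}f_i$, and the sets $\{\tilde f_i>t\}$ are unions of open balls of radius $\varepsilon$. Theorem \ref{thm:corners} shows that bending in the other direction is unrestricted.
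\end{remark}

\subsection{Discussion and literature review}

The agnostic multiclass problem was related to multimarginal optimal transport in \cite{MOT} and to conflict hypergraphs in \cite{Dai}. Borel solutions are the subject of \cite{GJK}, and general losses are treated in \cite{GG}. In the binary case, Bungert, Garc\'ia Trillos and Murray \cite{BGM} proved that for Euclidean attacks some optimal set has a $C^{1,1/3}$ boundary. Theorem \ref{thm:corners} rules out a multiclass version of that result.

Several works bound the size of robust networks in other regimes. Li et al.\ \cite{Li} show that, for separated data in two classes, constant robust test error can require a size exponential in $d$. We fix $d$ and find the dependence on the accuracy. The law of robustness of Bubeck and Sellke \cite{BS} also forces many parameters, but it concerns Lipschitz interpolation of noisy labels; Corollary \ref{cor:samples} involves no interpolation requirement. Liu et al.\ \cite{Liu} give upper bounds on the adversarial excess risk of networks for H\"older targets. For finitely supported multiclass data, Zhang, Zhu, Yang and He \cite[Section 6.2]{ZZYH} realize the optimal $\ell^\infty$ risk by a ReLU network whose size grows with the number of data points. On the statistical side, \cite{ZPY} obtains binary minimax rates under smoothness assumptions, relative to the ordinary Bayes risk, and \cite{KK} treats the multiclass problem for regular transport costs. We know of no earlier result that separates the approximation exponents for two and for three classes.

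Several of our tools are classical. Lemma \ref{lem:shell} is Kneser's inequality \cite{Kneser}. Lemma \ref{lem:sparse} adapts the method of Dudley \cite{Dudley74} and Bronshtein and Ivanov \cite{BI}, who approximate a convex body by placing a net on an auxiliary surface. The binary Euclidean exponent $(d-1)/2$ is the one that their work suggests, and it agrees with the network rates of Petersen and Voigtlaender \cite{PV} for sets with $C^2$ boundary. The chaining behind \eqref{eq:rate} follows Dudley \cite{Dudley82}. The main new step is the multiclass lower bound. It combines a discrete length--area argument with Behrend's sets \cite{Behrend}, which we use in the manner of Ruzsa and Szemer\'edi \cite{RS} to keep triples from interacting.

\section{Neighborhoods of sets and rigid configurations}\label{sec:tools}

The exponent $q$ enters through the inequality
\begin{equation}\label{eq:smooth}
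\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+C\|y\|^q,\qquad x,y\in\R^d.
\end{equation}
For $q=1$ this is the triangle inequality. For $1<p\le2$ it follows coordinatewise from $|s+t|^p+|s-t|^p\le2|s|^p+2|t|^p$. For $2\le p<\infty$ it holds with $C=2(p-1)$; see \cite{BCL}.

\subsection{Covering a neighborhood by few balls}

For $A\subseteq2Q$ we put $A^t:=\{x:\dist(x,A)\le t\}$.

\begin{lemma}\label{lem:shell}
If $A\subseteq2Q$ and $\varepsilon/8\le s\le t\le1$, then $|A^t\setminus A^s|\le C(t-s)$. Consequently, for $f\in\F$, $\mu\in\PM$ and $\varepsilon/2\le s\le t\le2\varepsilon$,
\begin{equation}\label{eq:lip}
0\le R_t(f,\mu)-R_s(f,\mu)\le C(t-s).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $A$ is finite. Assign each point of $\R^d$ to a nearest point of $A$, breaking ties by a fixed order. By the triangle inequality each cell is star-shaped about its point. Shrinking each cell by the factor $s/t$ gives $|A^t|\le(t/s)^d|A^s|$. For general $A$, apply this to a finite $\eta$-net of $A$, with $t+\eta$ in place of $t$, and let $\eta\to0$. Since $|A^s|\le C$, the first claim follows.

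For the second claim, write
\begin{equation}\label{eq:layer}
R_t(f,\mu)=\sum_i\int_0^1\mu_i\big((\{f_i<\tau\}\cap2Q)+B_t\big)\,d\tau.
\end{equation}
We have $A^{t'}\subseteq A+B_t\subseteq A^t$ for all $t'<t$. By the first claim, $A+B_t$ differs from $A^t$ by a null set, and \eqref{eq:lip} follows.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $A\subseteq2Q$ be compact, $\varepsilon/2\le t\le2\varepsilon$ and $0<h\le t$. There is $A_0\subseteq A$ with $\#A_0\le Ch^{-\kappa_0}$ and $A^{t-h}\subseteq A_0^{\,t}$.
\end{lemma}

\begin{proof}
We may assume that $A\ne\emptyset$. For each $x$ choose a nearest point $\pi(x)\in A$, and put $D(x):=\|x-\pi(x)\|$ and $m(x):=(x+\pi(x))/2$. Then $D(m(x))=D(x)/2$.

Given $x$ and $x'$, let $u:=\frac12(x-\pi(x))+\frac12(x'-\pi(x'))$ and $y:=m(x)-m(x')$. Then $x-\pi(x')=u+y$ and $x'-\pi(x)=u-y$. Moreover, $\|u-y\|\ge D(x')$ and $2\|u\|^q\le D(x)^q+D(x')^q$. Hence \eqref{eq:smooth} yields
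\begin{equation}\label{eq:midpoint}
\|x-\pi(x')\|^q\le D(x)^q+C\|m(x)-m(x')\|^q.
\end{equation}

For $\tau=2^jh\le t$, $j\ge0$, let $X_\tau:=\{x:\tau\le t-D(x)<2\tau\}$. These sets cover $A^{t-h}$, and $D^q\le t^q-t^{q-1}\tau$ on $X_\tau$. Put $\varrho:=c\tau^{1/q}$, and choose points $x'\in X_\tau$ whose midpoints $m(x')$ form a maximal $\varrho$-separated subset of $m(X_\tau)$. If $c$ is small, \eqref{eq:midpoint} shows that the balls $\pi(x')+B_t$ cover $X_\tau$.

The open balls of radius $\varrho/2$ about the chosen midpoints are disjoint, and they lie in the shell $\{t/2-\tau-\varrho<D\le t/2+\varrho\}$. If $\tau+\varrho\le\varepsilon/8$, this shell has volume at most $C\varrho$ by Lemma \ref{lem:shell}, so we have chosen at most $C\varrho^{1-d}\le C\tau^{-\kappa_0}$ points. Otherwise $\varrho\ge c$, and we have chosen at most $C$ points. Summing over $\tau$ completes the proof.
\end{proof}

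\subsection{Three caps of the attack ball}

We choose linear functionals $\ell_1,\ell_2$ as follows, and set $\ell_3:=-\ell_1-\ell_2$. Here $\bar x:=\sum_{j\ge3}x_j$.
\[
\begin{array}{c|cc}
 &\ell_1(x)&\ell_2(x)\\ \hline
p=1&2x_1&2x_2-x_1\\
1<p\le2&x_1&x_2\\
2<p<\infty&x_1+x_2+\bar x&x_1-x_2+\bar x\\
p=\infty&x_1+x_2+\bar x&x_1-2x_2+\bar x
\end{array}
\]
Each $\ell_i$ has a unique maximizer $v_i$ on $B$, and
\begin{equation}\label{eq:growth}
\ell_i(v_i-x)\ge c\|v_i-x\|^q\qquad\text{for }x\in B\text{ and }i=1,2.
\end{equation}
For $p\in\{1,\infty\}$ this holds because $B$ is a polytope. For $1<p\le2$ it follows from $\sum_{j\ne i}|x_j|^p\le\varepsilon^p-|x_i|^p\le C(\varepsilon-x_i)$. For $2<p<\infty$, the set $B$ lies in the Euclidean ball about $0$ through $v_i$, and $\ell_i$ is a positive multiple of $\langle v_i,\cdot\rangle$.

For small $h>0$, put $r:=h^{1/q}$ and define the caps
\[
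\Gamma_i:=\{x\in B:\ \ell_i(v_i-x)\le h/4,\ \|v_i-x\|\le\theta r\},\qquad i=1,2,3,
\]
where the constant $\theta\le1$ is chosen in the next proof. For vectors $a,b$, let $\mathcal C_1(a,b)$, $\mathcal C_2(a,b)$ and $\mathcal C_3(a,b)$ be the closed convex cones generated by $\{a,b\}$, $\{a,-b\}$ and $\{-a,b\}$, respectively. In terms of the coordinate vectors, set $(a_0,b_0):=(\mathbf e_1,\mathbf e_2)$ if $p=\infty$, and $(a_0,b_0):=(\mathbf e_1+\mathbf e_2,\mathbf e_1-\mathbf e_2)$ if $p=1$.

\begin{lemma}\label{lem:caps}
There are constants $C_0\ge2$ and $C_1$ such that the following hold for small $h$.
\begin{enumerate}
\item $|\Gamma_i|\ge chr^{d-1}$.
\item If $x\in z+\Gamma_i+B$, then $\ell_i(x-z)\ge-h/4$. If in addition $i\in\{1,2\}$ and $\ell_i(x-z)\le h$, then $\|x-z\|\le C_0r/2$.
\item Let $\|y\|\le\varepsilon/2$. Then $\Gamma_i-y\subseteq B$ in each of the following cases:
\begin{itemize}
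\item $1<p<\infty$ and $\ell_i(y)\ge\max\{h,C_1\|y\|^q\}$;
\item $p\in\{1,\infty\}$ and $y\in\mathcal C_i(a_0,b_0)$.
\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
For (2), write $x-z=(v_i-x')-(v_i-\gamma)$ with $x'\in B$ and $\gamma\in\Gamma_i$. The first claim holds because $\ell_i(v_i-x')\ge0$. Under the additional assumption, $\ell_i(v_i-x')\le5h/4$, and \eqref{eq:growth} gives $\|v_i-x'\|\le Cr$.

Let $p\in\{1,\infty\}$, and take $\theta=1$. Then $\Gamma_i\supseteq v_i+ch(B-v_i)$, which gives (1). If $p=\infty$, each nonzero coordinate of $y\in\mathcal C_i(a_0,b_0)$ has the sign of the corresponding coordinate of $v_i$. If $p=1$, then $(v_1,v_2,v_3)=(\varepsilon\mathbf e_1,\varepsilon\mathbf e_2,-\varepsilon\mathbf e_2)$, and the component of $y$ along $v_i$ is at least the absolute value of its other component. In both cases $\|\gamma-y\|\le\|\gamma\|$ for $\gamma\in\Gamma_i$, which gives (3).

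Let $1<p<\infty$. We claim that, for some constant $C'$,
\begin{equation}\label{eq:inner}
\|y\|\le\varepsilon\quad\text{and}\quad\ell_i(y)\ge C'\|y\|^q\quad\Longrightarrow\quad v_i-y\in B.
\end{equation}
Write $y=tv_i+y_0$ with $\ell_i(y_0)=0$. Then $0\le t=\ell_i(y)/\ell_i(v_i)\le\|y\|/\varepsilon$ and $\|y_0\|\le2\|y\|$. Since $v_i$ maximizes $\ell_i$ on $B$, we have $\|(1-t)v_i+y_0\|\ge(1-t)\varepsilon$. Thus \eqref{eq:smooth} gives $\|v_i-y\|^q\le(1-t)\varepsilon^q+C\|y\|^q$, which proves \eqref{eq:inner}.

Choose $\theta$ with $C'\theta^q\le1/8$. By \eqref{eq:inner}, $v_i-y\in\Gamma_i$ whenever $h/8\le\ell_i(y)\le h/4$ and $\|y\|\le\theta r$. Since $h=o(r)$, this gives (1). For (3), take $C_1=4C'$. If $\gamma\in\Gamma_i$ and $y':=y+v_i-\gamma$, then
\[
C'\|y'\|^q\le2C'\|y\|^q+h/4\le\ell_i(y)\le\ell_i(y'),
\]
so $\gamma-y=v_i-y'\in B$.
\end{proof}

\subsection{A crossing inequality}

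In the rest of this section $K\ge3$. Let $Z\subset\R^d$ be a finite set, whose elements we call sites. Data of class $i$ will be placed on the translated caps $z+\Gamma_i$, $z\in Z$. We write $z\to_iz'$ if $\Gamma_i-(z'-z)\subseteq B$, that is, if the adversary can move every point of $z+\Gamma_i$ to $z'$. In particular $z\to_iz$. For $f\in\F$ define
\[
u_i(z):=\min\{f_i(z'):z'\in Z,\ z\to_iz'\},\qquad e(z):=1-u_1(z)-u_2(z)-u_3(z).
\]
We call $e$ the defect of $f$. Since $f_1+f_2+f_3\le1$, we have $0\le f_i-u_i\le e$ on $Z$. Hence
\begin{equation}\label{eq:mono}
f_i(z)\le f_i(z')+e(z)\qquad\text{whenever }z\to_iz'.
\end{equation}

Monotonicity alone would control the increments of $f_1$ only in $\ell^1$. The next lemma shows that three classes together control them in $\ell^2$.

\begin{lemma}\label{lem:cross}
Let $a,b$ be linearly independent, and let $V\subseteq Z$ lie in one coset of $\Z a+\Z b$. Suppose that $z\to_iz'$ whenever $z,z'\in V$ and $z'-z\in\mathcal C_i(a,b)$. Fix $f\in\F$ and $s\in\{1,-1\}$. There are numbers $X_z\ge0$ with $\sum_{z\in V}X_z^2\le1$ such that
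\[
\min_{y\in\{a,b\}}s\big(f_1(z+sy)-f_1(z)\big)\le X_z+e(z)+e(z+sa)+e(z+sb)
\]
whenever $z,z+sa,z+sb\in V$.
\end{lemma}

\begin{proof}
For $z\in V$, let $G_i(z)$ be the minimum of $f_i$ over $V\cap(z+\mathcal C_i(a,b))$. Then $G_i$ is nondecreasing along $\mathcal C_i(a,b)$, and $u_i\le G_i\le f_i$. In particular $1-e\le G_1+G_2+G_3\le1$. Since $G_2$ is nondecreasing in the direction $a$,
\begin{equation}\label{eq:transfer}
G_1(z+a)-G_1(z)\le G_3(z)-G_3(z+a)+e(z)\qquad\text{if }z,z+a\in V.
\end{equation}

Let $s=1$. To each $z$ with $z,z+a,z+b\in V$ attach the open rectangle
\[
\big(G_3(z+a),G_3(z)\big)\times\big(G_1(z),G_1(z+b)\big)\subseteq[0,1]^2,
\]
and let $X_z^2$ be its area. For the other $z$ put $X_z=0$. We claim that the rectangles are disjoint. Two distinct sites can be named so that $z'=z+ja+kb$, where either $j\ge0$ and $k\ge1$, or $j\ge1$ and $k\le0$. In the first case $G_1(z')\ge G_1(z+b)$. In the second case $G_3(z')\le G_3(z+a)$. This proves the claim, and so $\sum X_z^2\le1$.

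The shorter side of a rectangle has length at most $X_z$. By \eqref{eq:transfer},
\[
\min_{y\in\{a,b\}}\big(G_1(z+y)-G_1(z)\big)\le X_z+e(z).
\]
The assertion follows from $G_1\le f_1\le G_1+e$. For $s=-1$, the same argument applies to the rectangles $(G_3(z),G_3(z-a))\times(G_1(z-b),G_1(z))$.
\end{proof}

\subsection{Construction of the configurations}

For functions $\xi,F$ on $Z$ we write $\xi(F):=\sum_z\xi(z)F(z)$. Notice that $h^{-\kappa}=h^{-1}r^{1-d}$.

\begin{proposition}\label{prop:config}
Let $\rho\le\varepsilon/4$ be a sufficiently small constant. For all small $h$ there are a set $Z\subset B_\rho$ with $\#Z\le Ch^{-d}$, weights $w:Z\to(0,1]$, and functions $\xi_1,\dots,\xi_n:Z\to\{0,\pm1\}$ with $n\ge\omega(h)h^{-\kappa}$, having the following properties. Call a site \emph{active} if it lies in the support of some $\xi_\alpha$.
\begin{enumerate}
\item[(a)] The supports of the $\xi_\alpha$ are disjoint and have two or four elements, and $w=1$ at active sites. We have $\ell_i(Z)\subset h\Z$ and $\xi_\alpha(1)=0$, and $\xi_\alpha(\ell_1)\ge0$ does not depend on $\alpha$.
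\item[(b)] $\sum_zw(z)\one_{z+\Gamma_i}\le C$ for $i=1,2,3$.
\item[(c)] If $z_1,z_2,z_3\in Z$ satisfy $\sum_i\ell_i(z_i)=0$ and $\|z_1-z_2\|\le C_0r$, then either $z_1=z_2$, or neither $z_1$ nor $z_2$ is active.
\item[(d)] For every $f\in\F$ there are $Y_\alpha,E_\alpha\ge0$ with $|\xi_\alpha(f_1)|\le Y_\alpha+E_\alpha$ and
\[
\sum_\alpha Y_\alpha^2\le Ch^{2-\kappa},\qquad\sum_\alpha E_\alpha\le C\sum_zw(z)e(z).
\]
\end{enumerate}
\end{proposition}

Property (c) will allow us to change a classifier by an amount of order $h$ at each active site independently. Property (d) will prevent a classifier from replacing these many small changes by a few large ones.

\begin{proof}
\emph{The case $p\in\{1,\infty\}$.} Here $r=h$ and $\kappa=d$. Fix an integer $P>C_0$. Put $Z:=Ph\Z^d\cap B_\rho$, $w:=1$, $a:=Pha_0$ and $b:=Phb_0$. For each $z\in3Ph\Z^d\cap B_{\rho/2}$ define
\[
\xi(F):=F(z)-F(z+a)-F(z+b)+F(z+a+b).
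\]
These are $n\ge ch^{-d}$ functions with disjoint supports. Properties (a), (b) and (c) are immediate, because distinct sites are more than $C_0r$ apart.

By Lemma \ref{lem:caps}(3), Lemma \ref{lem:cross} applies to the intersection of $Z$ with each coset of $\Z a+\Z b$. At most $Ch^{2-d}$ cosets meet $Z$. Let $z^*:=z+a+b$, and let $\bar e$ be the sum of $e$ over the four corners. By \eqref{eq:mono},
\[
-\xi(f_1)\le\min_{y\in\{a,b\}}\big(f_1(z+y)-f_1(z)\big)+\bar e,\qquad
\xi(f_1)\le\min_{y\in\{a,b\}}\big(f_1(z^*)-f_1(z^*-y)\big)+\bar e.
\]
Lemma \ref{lem:cross}, with $s=1$ and with $s=-1$, now gives (d).

\medskip
\emph{The case $1<p<\infty$.} Choose a basis $\mathbf b_1,\dots,\mathbf b_d$ of $\R^d$ in which $\ell_1$ and $\ell_2$ are the first two coordinates. Write $[k]:=h\sum_jk_j\mathbf b_j$ for $k\in\Z^d$, and abbreviate $[k_1,k_2]:=[(k_1,k_2,0,\dots,0)]$.

Let $N:=\lceil C_2r/h\rceil$ and $P:=14N$. The constant $C_2$ is chosen so that $\|[k]\|\le C_0r$ implies $\max_j|k_j|<P$. Since $q>1$, we have $N\to\infty$ as $h\to0$. Let $J:=\lfloor c/r\rfloor$, with $c$ so small that $[k]\in B_\rho$ for all $k\in\{0,\dots,JP\}^d$.

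The inactive sites are the points $[k]$ with
\[
k\in\{0,\dots,JP\}^d\cap\big((7\Z)^2\times(P\Z)^{d-2}\big).
\]
They receive the weight $1/N$. To define the active sites, use Theorem \ref{thm:behrend} to choose a progression-free set $S\subseteq\{0,\dots,N-1\}$ with $\#S\ge\omega(h)N$. For $\alpha=(s,j)\in S\times\{1,\dots,J-1\}^d$ put
\[
z_\alpha:=[Pj]+[7s,7s],\qquad z_\alpha':=z_\alpha+[1,1],\qquad z_\alpha'':=z_\alpha+[3,3].
\]
The active sites are the $z'_\alpha$ and $z''_\alpha$, and $\xi_\alpha(F):=F(z_\alpha'')-F(z_\alpha')$. Then $n=(J-1)^d\,\#S\ge\omega(h)h^{-\kappa}$, and (a) is clear.

\emph{Proof of (b).} Consider the sites $z$ for which $z+\Gamma_i$ contains a given point. Their values $\ell_i(z)\in h\Z$ differ by at most $h/4$, and so are equal. Their coordinates differ by less than $P$, so their last $d-2$ coordinates agree. They therefore lie on a lattice segment with at most $P$ points, and the inactive ones have total weight at most $14$. Along this segment $k_1-k_2$ is injective and varies by less than $2P$. Active sites satisfy $k_1\equiv k_2\pmod P$, so there are at most two of them.

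\emph{Proof of (c).} The first two coordinates of $z_i$ have a common residue $\epsilon_i\in\{0,1,3\}$ modulo $7$. The relation $\sum_i\ell_i(z_i)=0$ gives $\epsilon_1+\epsilon_2\equiv2\epsilon_3\pmod7$. The sums of two distinct residues are $1,3,4$, while the doubles are $0,2,6$. Hence $\epsilon_1=\epsilon_2=\epsilon_3$. If this value is $0$, the sites are inactive. Otherwise they are all active, with parameters $s_1,s_2,s_3\in S$. Reducing the relation modulo $P$ gives $s_1+s_2\equiv2s_3\pmod{2N}$. Thus $s_1+s_2=2s_3$, and so $s_1=s_2$. All coordinates of $z_1$ and $z_2$ now agree modulo $P$ and differ by less than $P$. Therefore $z_1=z_2$.

\emph{Proof of (d).} Put $a:=[14,7]$ and $b:=[14,-21]$. The triple $(\ell_1,\ell_2,\ell_3)$ equals $7h(2,1,-3)$ at $a$ and $7h(2,-3,1)$ at $b$. Every nonzero $y\in(\Z a+\Z b)\cap\mathcal C_i(a,b)$ therefore satisfies $\ell_i(y)\ge\max\{h,c_1\|y\|\}$, with $c_1>0$ independent of $\rho$. Choose $\rho$ so that $C_1(2\rho)^{q-1}\le c_1$. By Lemma \ref{lem:caps}(3), Lemma \ref{lem:cross} applies to the inactive sites in each coset of $\Z a+\Z b$. There are $8(J+1)^{d-2}$ such cosets. Taking the sign $+1$ in that lemma, we obtain numbers $X_z$ with
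\begin{equation}\label{eq:Xsum}
\sum_{z\text{ inactive}}X_z^2\le Cr^{2-d}.
\end{equation}

Let $N':=\lfloor c_2N\rfloor$ for a small constant $c_2\le1/2$, and let $I_\alpha:=\{z_\alpha+[0,7l]:0\le l<N'\}$. The sets $I_\alpha$ are disjoint, and for $z\in I_\alpha$ the points $z,z+a,z+b$ are inactive sites. Moreover,
\[
z\to_1z_\alpha',\qquad z'_\alpha\to_1z''_\alpha,\qquad z_\alpha''\to_1z+a,\qquad z_\alpha''\to_1z+b.
\]
Indeed, each of these displacements $y$ has $\ell_1(y)\ge h$ and $\|y\|\le Cc_2r$, so Lemma \ref{lem:caps}(3) applies when $c_2$ is small. By \eqref{eq:mono} and Lemma \ref{lem:cross},
\[
-e(z_\alpha')\le\xi_\alpha(f_1)\le X_z+2e(z)+e(z+a)+e(z+b)+e(z_\alpha'').
\]
Average this over $z\in I_\alpha$. Let $Y_\alpha$ be the average of $X_z$, and let $E_\alpha$ be $e(z'_\alpha)$ plus the average of the defect terms on the right. By Jensen's inequality and \eqref{eq:Xsum},
\[
\sum_\alpha Y_\alpha^2\le Cr^{2-d}/N'\le Ch\,r^{1-d}=Ch^{2-\kappa}.
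\]
In $\sum_\alpha E_\alpha$, the defect of an active site has coefficient $1$, and that of an inactive site has coefficient at most $4/N'\le C/N$. This proves (d).
\end{proof}

\section{Proofs of our main results}\label{sec:proofs}

\subsection{Construction of robust networks}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose $f\in\F$ with $R_{\varepsilon+h}(f,\mu)\le R^*_{\varepsilon+h}(\mu)+h$.

\emph{The case $K\ge3$.} For integers $1\le k\le1/h$, let $A_{ik}$ be the closure of the set of $x\in Q$ such that $f_i\ge kh$ on $x+B_{\varepsilon+h}$. We will build functions $\chi_{ik}:\R^d\to[0,1]$ that equal $1$ on $A_{ik}^\varepsilon$ and vanish where $\dist(\cdot,A_{ik})\ge\varepsilon+h$. Given these, set $\Phi_i:=h\sum_k\chi_{ik}$. If $\chi_{ik}(y)>0$, then $f_i(y)\ge kh$. Hence $\Phi_i\le f_i$ and $\Phi\in\F$. Also,
\[
\inf_{x+B}\Phi_i\ge\inf_{x+B_{\varepsilon+h}}f_i-h\qquad\text{for }x\in Q,
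\]
which gives the required bound on the risk.

Apply Lemma \ref{lem:sparse} to $A_{ik}$, with $t=\varepsilon+h/4$ and with $h/4$ in place of $h$. Round the resulting centers to the grid $\frac h{4d}\Z^d$. We obtain at most $Ch^{-\kappa_0}$ centers. The balls of radius $r_1:=\varepsilon+h/2$ about them cover $A_{ik}^\varepsilon$, and the open balls of radius $r_2:=\varepsilon+3h/4$ lie in $\{\dist(\cdot,A_{ik})<\varepsilon+h\}$.

There are numbers $\theta_1<\theta_2$ and a continuous piecewise linear function $\psi\ge0$, with at most $Ch^{-1/2}$ pieces, such that
\[
\sum_j\psi(x_j)\le\theta_1\ \text{ if }\|x\|\le r_1,\qquad\sum_j\psi(x_j)\ge\theta_2\ \text{ if }\|x\|\ge r_2.
\]
For $p=\infty$ take $\psi(s)=(|s|-r_1)_+$. For $p<\infty$ interpolate $\min\{|s|^p,1\}$ with error $ch$, by cutting $[-1,1]$ into intervals of length at most $\sqrt{ch}$ inside which the slope varies by at most $\sqrt{ch}$.

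The first two hidden layers compute $\psi(x_j-s)$ for each $j$ and each grid value $s\in[-2,2]$. This uses $Ch^{-3/2}$ parameters. For each center $y$, the third layer computes
\[
g_y(x):=\frac{1}{\theta_2-\theta_1}\Big(\theta_2-\sum_j\psi(x_j-y_j)\Big)_+ .
\]
The fourth layer computes $1-\chi_{ik}:=(1-\sum_yg_y)_+$, where the sum is over the centers chosen for $A_{ik}$. The output is affine. Since $\kappa_0\ge1/2$, the total number of parameters is at most $C(h^{-3/2}+h^{-1-\kappa_0})\le Ch^{-\kappa}$.

\emph{The case $K=2$.} The average over $\tau\in[0,1]$ of the risk of $(\one_{\{f_1\ge\tau\}},\one_{\{f_1<\tau\}})$ is at most the risk of $f$. We may thus assume that $f=(\one_E,\one_{E^c})$. Let $A_i$ be the closure of the set of $x\in Q$ such that $f_i=1$ on $x+B_{\varepsilon+h}$. If one of these sets is empty, a constant classifier suffices. Otherwise the functions $D_i:=\dist(\cdot,A_i)$ satisfy $D_1+D_2\ge2\varepsilon+2h$.

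Starting from $2Q$, subdivide dyadically every cube that meets both $A_1^\varepsilon$ and $A_2^\varepsilon$, stopping at the first side length $\varrho\le ch^{1/q}$. Such a cube contains a point where $D_1=\varepsilon$. By Lemma \ref{lem:shell} there are at most $Cs^{1-d}$ of them with side $s$, so at most $Ch^{-\kappa_0}$ cubes are created. Split each final cube that still meets both sets into $d!$ simplices.

On one such simplex, let $I_i$ be the affine function that agrees with $D_i$ at the vertices $x^j$. If $\zeta$ is a subgradient of $\|\cdot\|^q$ at $x$, then \eqref{eq:smooth} gives $\|x+y\|^q\le\|x\|^q+\langle\zeta,y\rangle+C\|y\|^q$. Hence, if the convex combination $x=\sum_jt_jx^j$ lies in $A_i^\varepsilon$ and $\pi$ is a nearest point of $A_i$,
\[
I_i(x)^q\le\sum_jt_j\|x^j-\pi\|^q\le\varepsilon^q+C\varrho^q\le(\varepsilon+h/2)^q.
\]
Since $I_1+I_2\ge2\varepsilon+2h$, the part of the simplex where $I_1\le\varepsilon+h/2$ contains all its points of $A_1^\varepsilon$ and none of $A_2^\varepsilon$.

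Together with the cubes that miss $A_2^\varepsilon$, these pieces cover $A_1^\varepsilon$ by at most $Ch^{-\kappa_0}$ polytopes disjoint from the compact set $A_2^\varepsilon$. Each is defined by at most $2d$ affine inequalities $\lambda_j\le0$. For large $\Lambda$, the function $g:=(1-\Lambda\sum_j(\lambda_j)_+)_+$ equals $1$ on the polytope and vanishes on $A_2^\varepsilon$. Put $\Phi_2:=(1-\sum g)_+$, with the sum over all polytopes, and $\Phi_1:=1-\Phi_2$. This network has three hidden layers and at most $Ch^{-\kappa_0}$ parameters. Since $\Phi_i=1$ on $A_i^\varepsilon$, we have $R_\varepsilon(\Phi,\mu)\le R_{\varepsilon+h}(f,\mu)$.
\end{proof}

\subsection{The entropy lower bound}

For a tuple $\nu$ of finite positive measures, define the robust accuracy
\[
\Acc(f,\nu):=\sum_i\int\inf_{x+B}f_i\;d\nu_i(x).
\]
Suppose that $\sum_i\nu_i$ has density at most $1$ and is supported in $[-1/4,1/4]^d$. Give the missing mass the label $1$, and spread it uniformly over $Q\cap\{|x_1|\ge3/4\}$. This produces a distribution $\mu\in\PM$, which we call the \emph{completion} of $\nu$. Attacks on $\nu$ stay in $\{|x_1|<1/2\}$, and attacks on the added mass stay outside this slab. Therefore
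\begin{equation}\label{eq:pad}
R_\varepsilon(f,\mu)-R^*_\varepsilon(\mu)\ge\sup_{g\in\F}\Acc(g,\nu)-\Acc(f,\nu),
\end{equation}
with equality if $f_1=1$ on $\{|x_1|\ge1/2\}$.

\begin{lemma}\label{lem:count}
Let $\zeta:\R^Z\to[-1,1]^n$ be $\Lambda$-Lipschitz for the sup norms, and let $\gamma>0$. Suppose that for at least half of all $\sigma\in\{\pm1\}^n$ there is $f\in\G$ with $\sigma\cdot\zeta(f_1|_Z)\ge\gamma n$. Then at least $\frac12e^{\gamma^2n/8}$ balls of radius $\gamma/(2\Lambda)$ are needed to cover $\{f_1|_Z:f\in\G\}$.
\end{lemma}

\begin{proof}
For each such $\sigma$, some center $F$ of the cover satisfies $\sigma\cdot\zeta(F)\ge\gamma n/2$. By Hoeffding's inequality, a given $F$ does so for a fraction at most $e^{-\gamma^2n/8}$ of all $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
\emph{The case $K=2$.} Choose a set $Z\subset B\cap\ker\ell_1$ of $n\ge cr^{1-d}=ch^{-\kappa_0}$ points at mutual distances greater than $C_0r$. For $\sigma\in\{\pm1\}^Z$, define $\nu^\sigma$ by giving class $1$ unit density on $z+\Gamma_1$ when $\sigma_z=1$, and class $2$ unit density on $z-\Gamma_1$ when $\sigma_z=-1$.

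By Lemma \ref{lem:caps}(2), a common point $x$ of $z+\Gamma_1+B$ and $z'-\Gamma_1+B$ has $|\ell_1(x)|\le h/4$, and so lies within $C_0r/2$ of both $z$ and $z'$. These sets are therefore disjoint for $z\ne z'$, and some classifier has zero loss. On the other hand, the adversary can move both caps to $z$, so any $f$ loses at least
\[
|\Gamma_1|\sum_z\big|f_1(z)-\one_{\{\sigma_z=1\}}\big|.
\]
We have $n|\Gamma_1|\ge ch$, so we can take $h=C\delta$ with $n|\Gamma_1|\ge8\delta$. If $\gap(\G)\le\delta$, then by \eqref{eq:pad} every $\sigma$ admits some $f\in\G$ with $\sum_z\sigma_z(2f_1(z)-1)\ge n/2$. Apply Lemma \ref{lem:count}, with $\zeta(F)$ equal to $2F-1$ truncated to $[-1,1]$.

\medskip
\emph{The case $K\ge3$.} Take the configuration of Proposition \ref{prop:config}, with $\rho$ so small that $|\ell_i|\le1/8$ on $B_\rho$. Put $\beta:=nh^\kappa\ge\omega(h)$ and $\bar w:=\sum_zw(z)$.

\emph{Step 1: the distributions.} Let $\eta\in(0,1)$ be a small constant. For $\sigma\in\{\pm1\}^n$ with $\sum_\alpha\sigma_\alpha\ge0$, put
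\[
w_1:=w+\eta\sum_\alpha\sigma_\alpha\xi_\alpha,\qquad w_2:=w_3:=w,\qquad
d\nu_i^\sigma:=m\sum_zw_i(z)\frac{\one_{z+\Gamma_i}}{|\Gamma_i|}\,dx.
\]
The other classes have no mass. By Lemma \ref{lem:caps}(1) and property (b), the total density is at most $1$ if $m=ch^\kappa$ with $c$ small.

\emph{Step 2: a good classifier.} Let $\psi:=\frac12\sum_\alpha\sigma_\alpha\xi_\alpha$, and define on $Z$
\[
t_1:=\tfrac13+\ell_1+h\psi,\qquad t_2:=\tfrac13+\ell_2-h\psi,\qquad t_3:=\tfrac13+\ell_3 .
\]
These functions take values in $[0,1/2]$. Set $f^\sigma_i:=\max_zt_i(z)\one_{z+\Gamma_i+B}$ for $i\le3$, and $f_i^\sigma:=0$ for $i>3$. We claim that $f^\sigma\in\F$.

It suffices to consider a point $x$ at which three components are positive. Let $z_i$ attain the maximum defining $f_i^\sigma(x)$, so that
\[
\sum_if_i^\sigma(x)=1+\Sigma+h\big(\psi(z_1)-\psi(z_2)\big),\qquad\Sigma:=\sum_i\ell_i(z_i)\in h\Z.
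\]
The numbers $\ell_i(x-z_i)$ add up to $-\Sigma$, and each is at least $-h/4$ by Lemma \ref{lem:caps}(2). Hence $\Sigma\le0$. If $\Sigma\le-h$, the claim follows from $|\psi|\le1/2$. If $\Sigma=0$, each of the three numbers is at most $h/2$, so $\|z_1-z_2\|\le C_0r$ by the same lemma. Property (c) then gives $\psi(z_1)=\psi(z_2)$, and the claim follows again.

Since $t_1+t_2+t_3=1$, property (a) gives
\begin{equation}\label{eq:good}
\frac1m\Acc(f^\sigma,\nu^\sigma)\ge\bar w+\eta\sum_\alpha\sigma_\alpha\xi_\alpha(t_1)\ge\bar w+\eta hn.
\end{equation}

\emph{Step 3: an arbitrary classifier.} Let $f\in\F$ and $\mathcal E:=\sum_zw(z)e(z)$. For $x\in z+\Gamma_i$ we have $\inf_{x+B}f_i\le u_i(z)$. Using $0\le f_1-u_1\le e$, we get
\[
\frac1m\Acc(f,\nu^\sigma)\le\bar w-\mathcal E+\eta\sum_\alpha\sigma_\alpha\xi_\alpha(u_1)
\le\bar w-(1-\eta)\mathcal E+\eta\sum_\alpha\sigma_\alpha\xi_\alpha(f_1).
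\]
For $H>0$, let $\zeta_\alpha(F)$ be $\xi_\alpha(F)/(Hh)$ truncated to $[-1,1]$. Property (d) gives
\[
\sum_\alpha\big|\xi_\alpha(f_1)-Hh\,\zeta_\alpha(f_1)\big|\le\sum_\alpha\Big(E_\alpha+\frac{Y_\alpha^2}{Hh}\Big)\le C\mathcal E+\frac{Chn}{\beta H}.
\]
With this constant $C$, choose $H=4C/\beta$ and $\eta=1/(1+C)$. The terms containing $\mathcal E$ cancel, and we obtain
\begin{equation}\label{eq:any}
\frac1m\Acc(f,\nu^\sigma)\le\bar w+\eta h\Big(\frac n4+H\,\sigma\cdot\zeta(f_1|_Z)\Big).
\end{equation}

\emph{Step 4: counting.} Suppose that the excess risk of $f$ for the completion of $\nu^\sigma$ is at most $m\eta hn/4=c\beta h$. By \eqref{eq:pad}, \eqref{eq:good} and \eqref{eq:any},
\[
\sigma\cdot\zeta(f_1|_Z)\ge\frac n{2H}.
\]
Take $h=C\delta$ if $p\in\{1,\infty\}$, and $h=\delta\exp(C\sqrt{\log(1/\delta)})$ otherwise. For large $C$ we have $2\delta\le c\beta h$ and $\delta\le h/16$. If $\gap(\G)\le\delta$, then Lemma \ref{lem:count} applies with $\gamma=1/(2H)$ and $\Lambda=4/(Hh)$, and the radius there is $h/16$. The logarithm of the covering number is thus at least
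\[
\frac{n}{32H^2}-\log2=c\beta^3h^{-\kappa}-\log2\ge\omega(\delta)\delta^{-\kappa}.\qedhere
\]
\end{proof}

\subsection{Network size and sample size}

\begin{proof}[Proof of Theorem \ref{thm:size}]
By \eqref{eq:lip}, $R^*_{\varepsilon+h}(\mu)\le R^*_\varepsilon(\mu)+Ch$ for $\mu\in\PM$. Part (1) follows from Theorem \ref{thm:upper} with $h=c\delta$. Part (2) follows by comparing Theorem \ref{thm:entropy} with Lemma \ref{lem:pdim}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:samples}]
Let $h:=n^{-1/(\kappa_0+1)}$, and let $\mu^n$ be the empirical distribution. Fix a countable subset of $\NN_{W,4}$ that is dense for uniform convergence on $2Q$. By Theorem \ref{thm:upper} it contains a network with $R_\varepsilon(\hat f,\mu^n)\le R^*_{\varepsilon+h}(\mu^n)+3h$, and we let $\hat f$ be the first one. We have
\[
\mathbb E\,R^*_{\varepsilon+h}(\mu^n)\le R^*_{\varepsilon+h}(\mu)\le R^*_\varepsilon(\mu)+Ch.
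\]
By \eqref{eq:layer}, it remains to bound the expectation of $\sup_{A\subseteq2Q}\Delta(A+B)$ by $Ch\log^2n$, where $\Delta:=\mu_i-\mu_i^n$.

For $\tau=2^jh\le\varepsilon/2$, apply Lemma \ref{lem:sparse} to the closure of $A$, with $t=\varepsilon-3\tau/4$ and with $\tau/4$ in place of $h$. Round the centers to $\frac\tau{4d}\Z^d$, and let $U_\tau$ be the union of the balls of radius $\varepsilon-\tau/2$ about them. Then $A^{\varepsilon-\tau}\subseteq U_\tau\subseteq A+B$, and there are at most $\exp(C\tau^{-\kappa_0}\log n)$ possibilities for $U_\tau$. By Lemma \ref{lem:shell},
\[
\Delta(A+B)\le\Delta(U_h)+Ch,\qquad\mu_i(U_\tau\triangle U_{2\tau})\le C\tau.
\]
Since $\kappa_0\ge1$ and $\tau\ge h$, inequality \eqref{eq:bernstein} gives
\[
\mathbb E\sup_A|\Delta(U_\tau)-\Delta(U_{2\tau})|\le C\sqrt{\frac{\tau^{1-\kappa_0}\log n}n}+C\frac{\tau^{-\kappa_0}\log n}n\le Ch\log n.
\]
The same bound holds for $\mathbb E\sup_A|\Delta(U_\tau)|$ at the largest $\tau$. Summing over the $O(\log n)$ scales proves \eqref{eq:rate}.

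For any rule with values in $\NN_{W,L}$, the left side of \eqref{eq:rate} is at least $\gap(\NN_{W,L})$. The last assertion therefore follows from Theorem \ref{thm:size}(2).
\end{proof}

\subsection{Level sets of optimal classifiers}

\begin{proof}[Proof of Theorem \ref{thm:corners}]
\emph{Step 1: three families of curves.} For a large number $\Lambda$ put
\[
t_1:=\tfrac13+\Lambda(x_2+\varphi(x_1)),\qquad t_2:=\tfrac13+\Lambda(2x_1-\varphi(x_1)),\qquad t_3:=\tfrac13-\Lambda(x_2+2x_1).
\]
These functions add up to one, and $x\mapsto(t_1,t_2)$ is a bi-Lipschitz homeomorphism of the plane. It maps $T:=\{\max_it_i<1/2\}$ onto an open triangle, and $T$ has diameter at most $C/\Lambda$.

Let $\varphi'$ be the right derivative of $\varphi$. Let $\mathbf n_1(x),\mathbf n_2(x),\mathbf n_3(x)$ be the unit vectors in the directions $(\varphi'(x_1),1)$, $(1,0)$ and $(-2,-1)$. Put $B^i(x):=x+\varepsilon\mathbf n_i(x)+B$. This ball contains $x$ and lies in the half-plane $\{y:\langle y-x,\mathbf n_i(x)\rangle\ge0\}$. On that half-plane $t_i\ge t_i(x)$; for $i=1$ this is the convexity of $\varphi$.

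For each pair $i\ne j$ there is a vector $y_{ij}$ whose inner products with all values of $\mathbf n_i$ and $\mathbf n_j$ are at least $c$. We may take $y_{12}=(1,2)$, $y_{13}=(-2,3)$ and $y_{23}=(1,-3)$. Let $z_j\in\partial T$ be the point where $t_j=1/2$ and the other two functions equal $1/4$. We record two consequences.

First, for large $\Lambda$ the interiors of the three balls $B^j(z_j)$ intersect pairwise, because the normals are uniformly far from being opposite. Second, $z_j$ has a neighborhood $V_j$ such that, for each $i\ne j$,
\begin{equation}\label{eq:cover}
V_j\subseteq B^i(x)\quad\text{for all $x$ in a nonempty open subset of $T$.}
\end{equation}
Indeed, for small $s>0$ the point $z_j-sy_{ij}$ lies in $T$. If $x$ is close to that point and $y$ is close to $z_j$, then $\langle y-x,\mathbf n_i(x)\rangle\ge cs\ge\|y-x\|^2/(2\varepsilon)$, which means that $y\in B^i(x)$.

\emph{Step 2: the distribution.} Let $\nu_i'$ be the image of Lebesgue measure on $T$ under $x\mapsto x+\varepsilon\mathbf n_i(x)$. Its density is at most $1$. For $i=2,3$ the map is a translation. For $i=1$ it adds a nondecreasing function of $x_1$ to $x_1$ and translates each vertical line, so the bound follows from Fubini's theorem.

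Next choose three small discs $D_j$ of equal area $|D|$, where $D_j$ is close to $z_j+\varepsilon\mathbf n_j(z_j)$ and lies in $\{y:\langle y-z_j,\mathbf n_j(z_j)\rangle\ge\varepsilon\}$. If they are close enough, the balls $y+B$ with $y\in D_j$ lie in $\{t_j\ge1/2\}$ and meet $V_j$, and any two such balls with different indices $j$ intersect. Let $\nu_j''$ be Lebesgue measure on $D_j$, and let $\mu$ be the completion of $(\nu'+\nu'')/6$.

For every $f\in\F$ we have
\begin{equation}\label{eq:twobounds}
\Acc(f,\nu')=\int_T\sum_i\inf_{B^i(x)}f_i\,dx\le\int_T\sum_if_i\,dx\le|T|,\qquad\Acc(f,\nu'')\le\tfrac32|D|.
\end{equation}
The second bound holds because, by the pairwise intersections, any two classes together contribute at most $|D|$. Now let $f_i^*:=\min\{(t_i)_+,1/2\}$. This belongs to $\F$, since at each point either all $t_i$ are nonnegative or at most two components are nonzero. It attains both bounds in \eqref{eq:twobounds}. Redefining it as $(1,0,0)$ on $\{|x_1|\ge1/2\}$ gives a minimizer for $\mu$.

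By \eqref{eq:pad}, every minimizer $f$ attains both bounds. In particular, for a.e.\ $x\in T$,
\begin{equation}\label{eq:slack}
\sum_if_i(x)=1,\qquad f_i\ge f_i(x)\ \text{ on }B^i(x)\quad(i=1,2,3).
\end{equation}

\emph{Step 3: $f_i$ is a function of $t_i$.} Use the area-preserving coordinates $s=x_1$ and $u=x_2+\varphi(x_1)$, and write $f_1=F(s,u)$. For small $|\tau|$, the point $x+(\tau,-\tau\varphi'(x_1)+4\tau^2/\varepsilon)$ lies in $B^1(x)$. Hence \eqref{eq:slack} gives, almost everywhere in $T$,
\[
F(s+\tau,u+\vartheta_\tau(s))\ge F(s,u),\qquad\vartheta_\tau(s):=\varphi(s+\tau)-\varphi(s)-\tau\varphi'(s)+4\tau^2/\varepsilon.
\]
By dominated convergence, $\vartheta_\tau/\tau\to0$ in $L^1_{\mathrm{loc}}$. Multiply by a test function $\chi\ge0$ supported in $T$, integrate and change variables. This gives $-\tau\int F\,\partial_s\chi\ge o(\tau)$. Since $\tau$ may have either sign, $\partial_sF=0$ in the sense of distributions. The level curves of $t_1$ in $T$ are connected, so $f_1=\phi_1(t_1)$ a.e.\ in $T$ for some bounded function $\phi_1$. The same argument, with straight level lines, gives $f_i=\phi_i(t_i)$ for $i=2,3$.

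\emph{Step 4: conclusion.} Almost everywhere on the triangle,
\[
\phi_1(t_1)+\phi_2(t_2)+\phi_3(1-t_1-t_2)=1.
\]
Applying $\partial_{t_1}\partial_{t_2}$ in the sense of distributions shows that $\phi_3$ is affine. It follows that $f_i=c_i+\lambda't_i$ a.e.\ in $T$, with a common slope $\lambda'$.

Suppose that $\lambda'=0$. Then $\sum_ic_i=1$. By \eqref{eq:cover} and \eqref{eq:slack}, $f_i\ge c_i$ on $V_j$ for $i\ne j$, and so $f_j\le c_j$ on $V_j$. Every ball centered in $D_j$ meets $V_j$. Therefore $\Acc(f,\nu'')\le|D|\sum_jc_j=|D|$, which contradicts equality in \eqref{eq:twobounds}. Thus $\lambda'\ne0$.
\end{proof}

\section{Conclusion and future works}\label{sec:conclusion}

We have found the exponent that governs the approximation of the agnostic adversarial risk by networks of fixed depth, and shown that it increases by one when a third class is present. The interaction among three classes that causes this increase also prevents the selection of optimal classifiers with smooth level sets.

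Some quantitative questions remain. For $K\ge3$ and $1<p<\infty$, our bounds differ by a factor $\exp(C\sqrt{\log(1/\delta)})$ inherited from Behrend's construction. We do not know whether some loss of this kind is unavoidable. For networks whose depth is a power of $1/\delta$ and whose weights have unlimited precision, Theorem \ref{thm:size} bounds the product $WL$ from below, but we have not constructed matching networks.

The distributions in our lower bound depend on $\delta$ and oscillate at small scales. It would be interesting to determine the exponents for densities of a given smoothness, and to learn whether the separation between two and three classes persists there. The same question can be asked for strictly convex losses such as the cross-entropy, for which thresholding is unavailable even with two classes.

\appendix
\section{Auxiliary results}

\subsection*{Progression-free sets}

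A set $S$ of integers is progression-free if $s_1+s_2=2s_3$ with $s_1,s_2,s_3\in S$ implies $s_1=s_2=s_3$.

\begin{theorem}[Behrend \cite{Behrend}]\label{thm:behrend}
There is an absolute constant $C$ such that, for every $N\ge2$, the set $\{0,\dots,N-1\}$ has a progression-free subset with at least $N\exp(-C\sqrt{\log N})$ elements.
\end{theorem}

\subsection*{Covering numbers of networks}

\begin{lemma}\label{lem:pdim}
Let $Z\subset\R^d$ be finite and nonempty, $0<\delta<1$, $W\ge2$ and $L\ge1$. Then $\{f_1|_Z:f\in\NN_{W,L}\}$ can be covered by
\[
\exp\big(CWL\log W\,\log(2\#Z/\delta)\big)
\]
sup-norm balls of radius $\delta$. The same holds for ReLU networks of this size followed by a softmax.
\end{lemma}

\begin{proof}
After unused units are removed, each network has one of at most $(CW)^{CW}$ architectures, each with at most $CW$ parameters. By \cite{BHLM}, a real output of a fixed ReLU architecture of this size and depth has pseudo-dimension $D\le CWL\log W$. Apply the Sauer--Shelah lemma to the subgraphs, restricted to $Z\times(\delta\Z\cap(0,1])$. It shows that each architecture produces at most $(2\#Z/\delta)^D$ vectors $(\lfloor f_1(z)/\delta\rfloor)_{z\in Z}$. This proves the first claim.

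For a softmax with scores $y_1,\dots,y_K$, put $s_j:=(1+e^{y_j-y_1})^{-1}$ for $j\ge2$. Each $s_j$ is a monotone function of a network output, so the preceding bound applies to it with radius $\delta/K$. Moreover, $1/f_1=1+\sum_{j\ge2}(1/s_j-1)$, and hence $0\le\partial f_1/\partial s_j=f_1^2/s_j^2\le1$. The second claim follows.
\end{proof}

\subsection*{A maximal inequality}

Let $g_1,\dots,g_N$ be functions of a labeled sample with $|g_k|\le1$ and $\int g_k^2\,d\mu\le v$. If $\mu^n$ is the empirical distribution of $n$ independent samples from $\mu$, then Bernstein's inequality gives
\begin{equation}\label{eq:bernstein}
\mathbb E\max_k\Big|\int g_k\,d(\mu-\mu^n)\Big|\le C\sqrt{\frac{v\log(2N)}n}+C\frac{\log(2N)}n;
\end{equation}
see \cite[Chapter 2]{BLM}.

\end{document}
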